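\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bL}{\boldsymbol L}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title[Ties and processes of $r$th largest]{Ties and the Markov Property of\\ Processes of $r$th Largest}
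\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bX^{(r)}$ be the path traced by the $r$th largest of $n$ observations as $n$ grows. Buchmann, Maller and Resnick stated that, for iid observations with any distribution $F$, these paths form a Markov chain in $r$. We show that this holds if and only if $F$ has no atom strictly between its endpoints; otherwise the sequence is not Markov of any finite order. For every $F$ and all $k\le r$ we determine, up to universal constant factors, the least total variation error in predicting the conditional law of $\bX^{(r+1)}$ from the last $k$ paths. For independent observations with arbitrary distributions, and for planar Poisson processes whose mean measure charges no fixed time, we characterise when the Markov property holds on every finite time horizon. For time-homogeneous Poisson processes we obtain an exact product formula for the prediction error. This settles the continuous time Markov question left open by the same authors.
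\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the dependence between the paths of successive order statistics of a growing sample, in discrete and in continuous time. Let $X_n^{(r)}$ be the $r$th largest of $X_1,\dots,X_n$ and write $\bX^{(r)}=(X_n^{(r)})_n$. The main theorem of Buchmann, Maller and Resnick \cite[Theorem 2.1]{BMR} states that $\bX^{(1)},\bX^{(2)},\dots$ is a Markov chain, with an explicit kernel, whenever the observations are iid. It places no restriction on their cdf $F$. (References to \cite{BMR} are to the arXiv version.) A restriction is needed, however: Example \ref{ex} shows that the statement fails for the uniform distribution on three points. We find exactly when it is true, remove the assumption of identical distributions, and measure the failure for every $F$.

Section \ref{sec:discrete} treats independent observations with arbitrary distributions. Theorem \ref{thm:indep} gives a necessary and sufficient condition for the paths to be Markov in $r$ on every finite time horizon. Under this condition the infinite paths are Markov too. In the iid case the condition says that the set of \emph{interior atoms},
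\begin{equation}\label{e:atoms}
\cA=\{a\in\R:\ 0<F(a-)<F(a)<1\},
\end{equation}
is empty.

Section \ref{sec:memory} contains our main result for iid observations. Put $\cF_r=\sigma(\bX^{(1)},\dots,\bX^{(r)})$, and for $1\le k\le r$ define
\begin{equation}\label{e:Delta}
\Delta_{r,k}=\inf_\kappa\ \E\,\Bigl\|\cL\bigl(\bX^{(r+1)}\mid\cF_r\bigr)-\kappa\bigl(\bX^{(r-k+1)},\dots,\bX^{(r)};\,\cdot\,\bigr)\Bigr\|.
\end{equation}
Here $\cL$ denotes law, $\kappa$ runs over all probability kernels, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. A Markov chain of order $k$ has $\Delta_{r,k}=0$ for all $r\ge k$. Let $h_a=\PP(X_1=a\mid X_1\ge a)$ be the hazard at $a\in\cA$, let $K_a\sim\Bin(r,h_a)$, and set
\begin{equation}\label{e:delta}
\delta_a=\frac{F(a-)}{F(a)}\,(1-h_a)\,\min\bigl\{\PP(K_a>k),\ F(a)\,\PP(K_a\ge k)\bigr\}.
\end{equation}
Theorem \ref{thm:main} shows that $\Delta_{r,k}$ lies between $1/66$ and $4$ times $\min\{1,\sum_{a\in\cA}\delta_a\}$, for all $F$, $r$ and $k$. If $\cA$ is finite and nonempty, it follows that about $h_*r$ paths have to be remembered when $r$ is large, where $h_*=\max_{a\in\cA} h_a$. For geometric and Poisson observations, omitting even the first path gives the largest possible error, $\Delta_{r,r-1}=1$.

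In Section \ref{sec:cont} we pass to the $r$th order extremal processes $\bY^{(r)}$ of a planar Poisson process. Their Markov property in $r$, for mean measure $\Leb\times\Pi$, was left open in \cite[Section 5]{BMR}. We prove that it holds if and only if no atom of $\Pi$ has mass above it, and we compute the analogue of \eqref{e:Delta} exactly. The finite horizon criterion is obtained for all mean measures that have finite upper tails on bounded time intervals and charge no fixed time. Section \ref{sec:final} lists some remaining questions.

We end this introduction with the earlier work closest to ours. For a single iid sample of fixed size $n\ge3$, Arnold, Becker, Gather and Zahedi \cite{ABGZ} proved that the order statistics are Markov if and only if $\cA=\emptyset$; Nagaraja \cite{Nag} studied the dependence structure of the discrete case further. R\"uschendorf \cite{Rus} restored the Markov property at fixed $n$ by recording ties (see also \cite{CT}), and Corollary \ref{cor:ties} carries his device over to paths. Results for fixed $n$ do not decide the question for paths, because a path also carries information from all other sample sizes. The recursion \eqref{e:rec}, the resampling idea in Proposition \ref{prop:resample} and the iid form of the kernel in Theorem \ref{thm:indep} come from \cite{BMR}. Proposition \ref{prop:poisson} is an instance of the spatial strong Markov property of Poisson processes, for which see \cite[Section 3]{LM} and the references there. The independence of tie counts at different levels is familiar from the theory of records and Ignatov's theorem \cite{ETV}. For a fixed rank, see Gnedin \cite{Gne} on the Poisson paths, and Labouriau \cite{Lab} on the Markov property in $n$ when $F$ is continuous.

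\section{Markov Property for Independent Observations in Discrete Time}\label{sec:discrete}

\subsection{Indexing and Hidden Times}
Order statistics are counted with multiplicity, and $X_n^{(r)}=-\infty$ for $0\le n<r$. Fix $r$. The recursion of \cite[Proposition 2.1]{BMR} is
\begin{equation}\label{e:rec}
X_n^{(r+1)}=\max_{1\le i\le n}W_i,\qquad\text{where } W_i=X_i\wedge X_{i-1}^{(r)}.
\end{equation}
Indeed, each side exceeds a real $y$ exactly when at least $r+1$ of $X_1,\dots,X_n$ do. Let
\[
J=\{n\ge1:\ X_n>X_{n-1}^{(r)}\}.
\]
This is the set of times at which the vector $V_n=(X_n^{(1)},\dots,X_n^{(r)})$ changes, so $J$ is $\cF_r$-measurable.

For $1\le k\le r$ we always write $j=r-k+1$, and call
\[
\xi=(\bX^{(j)},\dots,\bX^{(r)})
\]
the \emph{retained paths}. Let $J_k\subset J$ be the set of times at which some retained path jumps. A time $n\in J\setminus J_k$ is \emph{hidden}, and $X_{n-1}^{(r)}$ is its \emph{level}. For real $a$, put
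\[
S_i(a)=\inf\{n:X_n^{(i)}\ge a\},\qquad T_i(a)=\inf\{n:X_n^{(i)}>a\}.
\]
These are the times of the $i$th observation in $[a,\infty)$ and in $(a,\infty)$ respectively.

\begin{Proposition}\label{prop:hidden}
A time $n$ is hidden with level $a\in\R$ if and only if $X_n>a$ and $S_r(a)<n<T_j(a)$. In that case more than $k$ of the first $r$ observations in $[a,\infty)$ equal $a$.
\end{Proposition}

\begin{proof}
If $S_r(a)<n<T_j(a)$, then all retained paths equal $a$ at times $n-1$ and $n$. So $n$ is hidden if $X_n>a$. Conversely, let $X_{n-1}^{(r)}=a<X_n$. Then $S_r(a)<n$, and $n=T_i(a)$ for some $i\le r$. Since $\bX^{(i)}$ jumps at $n$, a hidden $n$ must have $i<j$. Thus $n<T_j(a)$, and at most $j-2$ observations before $n$ exceed $a$. At least $r-(j-2)=k+1$ of the first $r$ observations in $[a,\infty)$ therefore equal $a$.
\end{proof}

The proof in \cite{BMR} identifies $J$ with $J_1$. The following example shows that the difference matters.

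\begin{Example}\label{ex}
Let the $X_n$ be iid and uniform on $\{0,1,2\}$. The event
\[
(X_n^{(2)})_{n\ge1}=(-\infty,1,1,2,2,2,\dots)
\]
occurs exactly when $X_4=2$ and $(X_1,X_2,X_3)$ is one of
\[
(1,1,2),\quad(1,2,0),\quad(1,2,1),\quad(2,1,0),\quad(2,1,1).
\]
Given this value of $\bX^{(2)}$, the probability that $X_3^{(3)}=0$ is $2/5$. If we are also given $(X_n^{(1)})_{n\ge1}=(1,1,2,2,\dots)$, only the first triple remains and the probability is $0$. Hence $(\bX^{(r)})_{r\ge1}$ is not Markov.
\end{Example}

\subsection{The Independent Setting}
Let $X_1,X_2,\dots$ be independent and real valued, with distributions $F_1,F_2,\dots$. Write $F_n(\cdot\mid x)$ for the law of $X_n$ given $X_n\le x$. If $\PP(X_n\le x)=0$, and in particular if $x=-\infty$, take it to be the unit mass at $x$.

\begin{Proposition}\label{prop:resample}
Given $\cF_r$, the $W_n$ are independent. They equal $X_{n-1}^{(r)}$ for $n\in J$, and have law $F_n(\cdot\mid X_{n-1}^{(r)})$ for $n\notin J$.
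\end{Proposition}

\begin{proof}
Let $V=(V_n)_n$. For bounded measurable $g_n$, let $\widehat g_n$ be the integral of $g_n$ against the asserted conditional law of $W_n$; it is a function of $V$. We must show that, for bounded measurable $\psi$ and all $m$,
\[
\E\Bigl[\psi(V)\prod_{n\le m}g_n(W_n)\Bigr]=\E\Bigl[\psi(V)\prod_{n\le m}\widehat g_n\Bigr].
\]
Replace the factors one at a time. To replace the $n$th, fix all $X_i$ with $i\ne n$ and integrate over $X_n$. On the range $X_n>X_{n-1}^{(r)}$ we have $g_n(W_n)=\widehat g_n$. On the range $X_n\le X_{n-1}^{(r)}$ we have $W_n=X_n$, while $V$ and the $W_i$, $i\ne n$, do not vary with $X_n$. So the replacement leaves the integral over this range unchanged as well.
\end{proof}

\subsection{A Criterion for the Markov Property}

\begin{Theorem}\label{thm:indep}
For independent observations the following are equivalent.
\begin{enumerate}
\item[(i)] For every finite $m$, the paths $(X_n^{(r)})_{n\le m}$, $r=1,2,\dots$, form a Markov chain.
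\item[(ii)] There are no indices $i<l<n$ and $a\in\R$ such that
\[
\PP(X_i=a)\,\PP(X_l=a)\,\PP(X_n<a)\,\PP(X_n>a)>0.
\]
\end{enumerate}
When they hold, $(\bX^{(r)})_{r\ge1}$ is a homogeneous Markov chain. From the state $(x_n)$ it moves to the running maximum of independent variables $\widetilde W_n$, where $\widetilde W_n=x_{n-1}$ if $x_n>x_{n-1}$, and $\widetilde W_n\sim F_n(\cdot\mid x_{n-1})$ otherwise.
\end{Theorem}

\begin{proof}
Assume (ii) and take $k=1$. By Proposition \ref{prop:hidden}, a hidden time $n$ with real level $a$ requires $X_i=X_l=a<X_n$ for some $i<l<n$. Almost surely, two independent variables can agree only at a common atom of their laws, and there are countably many of these. So, outside a null set, the level $a$ satisfies $\PP(X_i=a)\PP(X_l=a)\PP(X_n>a)>0$. Then $\PP(X_n<a)=0$ by (ii), and $F_n(\cdot\mid a)$ is the unit mass at $a$. The last conclusion holds by convention if $a=-\infty$.

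Thus $J$ can be replaced by $J_1$ in Proposition \ref{prop:resample}. With \eqref{e:rec}, this shows that $\cL(\bX^{(r+1)}\mid\cF_r)$ is given by the stated kernel. Under that kernel the law of the new path up to time $m$ depends only on the old path up to time $m$, so (i) follows.

Now suppose that $i,l,n,a$ violate (ii). For some $r$ with $2\le r\le n-1$, the event
\[
\Omega_0=\{X_{n-1}^{(r-1)}=X_{n-1}^{(r)}=a\}
\]
has positive probability. Truncate all paths at time $n$ and call the $r$th one $\zeta$. Consider the disjoint events $A=\{n\in J\}$ and $B=\{W_n<X_{n-1}^{(r)}\}$. The first is determined by the truncated paths of rank at most $r$. The second is determined by those of rank at least $r$, because
\[
W_n=\sum_{q=r+1}^{n}X_n^{(q)}-\sum_{q=r+1}^{n-1}X_{n-1}^{(q)}.
\]
On $\Omega_0$ we have $X_n^{(r)}=a$, so $\zeta$ does not depend on $X_n$ there. Hence
\[
\PP(A\mid\zeta)\ge\PP(X_n>a)\,\PP(\Omega_0\mid\zeta),\qquad
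\PP(B\mid\zeta)\ge\PP(X_n<a)\,\PP(\Omega_0\mid\zeta).
\]
With positive probability both are positive. So $A$ and $B$ are not conditionally independent given $\zeta$, and (i) fails.
\end{proof}

\begin{Remark}\label{rem:horizon}
For non-identical distributions the infinite paths can be Markov although (ii) fails. Take $X_1=X_2=0$, let $X_3$ be a random sign, and put $X_n=2$ for $n\ge4$. Each $\bX^{(r)}$ determines $T_r(0)$, hence $X_3$, hence all the other paths. Theorem \ref{thm:main} shows that there is no such exception for iid observations.
\end{Remark}

Recording ties removes the need for any condition. Let $L_n^{(r)}=\#\{i\le r:X_n^{(i)}=X_n^{(r)}\}$ and $\bL^{(r)}=(L_n^{(r)})_{n\ge0}$.

\begin{Corollary}\label{cor:ties}
For any independent observations, $(\bX^{(r)},\bL^{(r)})_{r\ge1}$ is a homogeneous Markov chain.
\end{Corollary}

\begin{proof}
The first $r$ pairs generate $\cF_r$. At a time in $J\setminus J_1$ the count $L_n^{(r)}$ drops by one, so $J$ is the set of times at which $(X_n^{(r)},L_n^{(r)})$ changes. Apply Proposition \ref{prop:resample} and \eqref{e:rec}, and note that $L_n^{(r+1)}=1+L_n^{(r)}\one\{X_n^{(r+1)}=X_n^{(r)}\}$.
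\end{proof}

\section{Memory of the Discrete Time Process in the IID Case}\label{sec:memory}

In this section the observations are iid with an arbitrary cdf $F$, and $\cA$ is as in \eqref{e:atoms}. We shall reduce the relevant information missing from $\xi$ to one integer for each interior atom, show that these integers are conditionally independent, and estimate the effect of each.

\subsection{Blocks of ties}
Fix $1\le k\le r$. For $a\in\cA$ the times $S_i(a)$ and $T_i(a)$ are almost surely finite. Let $K_a$ be the number of observations equal to $a$ among the first $r$ in $[a,\infty)$, and define
\[
U_a=\bigl(T_j(a)-S_r(a)\bigr)^+,\qquad
G_a=U_a\wedge\min\{i\ge1:X_{S_r(a)+i}>a\}.
\]
Then $U_a$ is a function of $\xi$. Call $a$ \emph{active} if $U_a>0$, or equivalently $K_a\ge k$. The \emph{block} of an active atom is $(S_r(a),T_j(a)]$. For $n$ in this block $X_{n-1}^{(r)}=a$, so different blocks are disjoint. By Proposition \ref{prop:hidden}, $S_r(a)+G_a$ is the first hidden time of level $a$, or the end of the block if there is none. In particular $G=(G_a)_{a\in\cA}$ is $\cF_r$-measurable.

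When a single atom $a$ is in view, we write $f=F(a)$ and $p=1-f$. We let $\nu_d$ be the law of the waiting time for $d$ exceedances of $a$. Thus $\nu_0$ is the unit mass at $0$, and
\[
\nu_d(t)=\binom{t-1}{d-1}p^df^{t-d},\qquad t\ge d\ge1.
\]

\begin{Proposition}\label{prop:blocks}
\begin{enumerate}
\item[(a)] The pairs $(U_a,G_a)$, $a\in\cA$, are independent, and $K_a\sim\Bin(r,h_a)$. Given $K_a=k+d$ with $d\ge0$, the variables $G_a$ and $U_a-G_a$ are independent with laws $\nu_1$ and $\nu_d$.
\item[(b)] Given $\xi$, the $G_a$ are independent, with respective laws $\cL(G_a\mid U_a)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Fix $a$ and let $A=(X_n\wedge a)_{n\le S_r(a)}$. Given $A$, the first $r$ observations in $[a,\infty)$ are iid with law $\cL(X_1\mid X_1\ge a)$, and the observations after time $S_r(a)$ form an independent iid sequence with cdf $F$. So $(K_a,U_a,G_a)$ is independent of $A$, and $K_a$ is binomial. If $K_a=k+d$, then $T_j(a)$ is the time of the $(d+1)$st exceedance of $a$ after $S_r(a)$, which gives the stated laws. For $c\in\cA$ with $c<a$, both $S_r(c)$ and $T_j(c)$ are at most $S_r(a)$, so $(U_c,G_c)$ is a function of $A$. Applying this to the largest member of a finite set of atoms, and using induction, proves (a).

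For (b), fix $s<t$ such that $\Omega_{s,t}=\{S_r(a)=s,\ T_j(a)=t\}$ has positive probability. Note that $\Omega_{s,t}\in\sigma(\xi)$. Let $B$ be the vector of $r+t-s$ indicators recording which of the first $r$ observations in $[a,\infty)$, and which of $X_{s+1},\dots,X_t$, exceed $a$. Let $C$ consist of the values of the first $j$ exceedances of $a$, in order of appearance, together with $(X_n)_{n>t}$.

Given $S_r(a)=s$, the vectors $A$ and $B$ are independent, and whether $T_j(a)=t$ is determined by $B$. Given $\Omega_{s,t}$, $A$ and $B$, the entries of $C$ are independent; the first $j$ have law $\cL(X_1\mid X_1>a)$ and the others have cdf $F$. Hence $A,B,C$ are independent given $\Omega_{s,t}$. On this event $G_a$ is a function of $B$, and its conditional law is $\cL(G_a\mid U_a=t-s)$ by the first paragraph.

On the same event, $\xi$ is a function of $(A,C)$. To see this, let $j\le i\le r$.
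\begin{itemize}
\item For $n\le s$ we have $X_n^{(i)}\le a$, so $X_n^{(i)}$ can be computed from $A$.
\item For $s<n<t$ we have $X_n^{(i)}=a$.
\item For $n\ge t$, the value $X_n^{(i)}$ is the $i$th largest exceedance of $a$ up to time $n$, or $a$ if there are fewer than $i$ exceedances. It can be computed from $C$.
\end{itemize}
We saw that $G_c$ is a function of $A$ for $c<a$. For $c>a$ we have $S_r(c)\ge t$, so $G_c$ is a function of $\xi$ and $(X_n)_{n>t}$. It follows that
\[
\cL\bigl(G_a\mid\xi,(G_c)_{c\ne a}\bigr)=\cL(G_a\mid U_a)
\]
on $\{U_a>0\}$. On $\{U_a=0\}$ both sides are the unit mass at $0$. As this holds for every $a$, (b) follows.
\end{proof}

\subsection{The contribution of one atom}
Let $G'$ be a copy of $G$ that is conditionally independent of $G$ given $\xi$. By Proposition \ref{prop:blocks} the triples $(U_a,G_a,G'_a)$ are independent over $a$, and $G_a,G_a'$ are iid given $U_a$. Put
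\[
\theta_a=\frac{F(a-)}{F(a)},\qquad \eta_a=\E\bigl[\theta_a^{G_a}\one\{G_a<G'_a\}\bigr].
\]

\begin{Proposition}\label{prop:one}
With $\delta_a$ as in \eqref{e:delta}, we have $\delta_a/32\le\eta_a\le2\delta_a$.
\end{Proposition}

\begin{proof}
Drop the subscript $a$. Write $\beta_d=\PP(K=d)$, $\bar\beta_d=\PP(K\ge d)$ and $\pi=\PP(X_1\ge a)$. Then
\[
\pi=1-\theta f,\qquad 1-h=p/\pi\ge p,\qquad \delta=\theta(1-h)\min\{\bar\beta_{k+1},f\bar\beta_k\}.
\]
The event $G<G'$ forces $1\le G<U$, and hence $K>k$. In particular $\eta=\delta=0$ if $k=r$, so assume $k<r$.

\emph{Upper bound.} By Proposition \ref{prop:blocks}(a),
\[
\eta\le\bar\beta_{k+1}\sum_{i\ge1}\theta^ipf^{i-1}=\theta(1-h)\bar\beta_{k+1}.
\]
This is at most $2\delta$ if $f\ge1/2$. If $f<1/2$, then $1-h>1/2$, and we also have
\[
\eta\le\theta\,\PP(G'\ge2)=\theta f\bar\beta_k\le2\theta(1-h)f\bar\beta_k.
\]
So $\eta\le2\delta$ in both cases.

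\emph{Lower bound.} For $t\ge1$ put
\[
v(t)=\sum_{d\ge1}\beta_{k+d}\,\nu_d(t),\qquad
w(t)=\PP(U=t)=\sum_{d\ge1}\beta_{k+d-1}\,\nu_d(t)>0.
\]
For $i,t\ge1$, Proposition \ref{prop:blocks}(a) and the lack of memory of $\nu_1$ give
\[
\PP(G=i,\,U=i+t)=pf^{i-1}v(t),\qquad \PP(G>i,\,U=i+t)=f^iw(t).
\]
Therefore
\[
\eta=\sum_{i\ge1}\theta^ipf^{2i-1}\sum_{t\ge1}\frac{v(t)w(t)}{w(t+i)}.
\]
Let $\alpha=\sum_{t\ge1}\sqrt{v(t)w(t)}$. We have $\sum_{t\ge1}w(t+i)\le\PP(U\ge2)\le\bar\beta_{k+1}+f\bar\beta_k$. By the Cauchy--Schwarz inequality, the inner sum is thus at least $\alpha^2/(\bar\beta_{k+1}+f\bar\beta_k)$. Also $1-\theta f^2=1-(1-\pi)(1-p)\le2\pi$, so
\begin{equation}\label{e:etalow}
\eta\ge\frac{\theta pf}{1-\theta f^2}\cdot\frac{\alpha^2}{\bar\beta_{k+1}+f\bar\beta_k}
\ge\frac{\theta(1-h)}2\cdot\frac{f\alpha^2}{\bar\beta_{k+1}+f\bar\beta_k}.
\end{equation}
It suffices to prove
\begin{equation}\label{e:alpha}
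\alpha^2\ge\bar\beta_k\bar\beta_{k+1}/8,
\end{equation}
for then \eqref{e:etalow} and $xy/(x+y)\ge\frac12\min\{x,y\}$ yield $\eta\ge\delta/32$.

Pair the terms of $v$ and $w$ first by equal $\nu_d$, and then by equal coefficients. The Cauchy--Schwarz inequality gives, respectively,
\begin{align}
\alpha&\ge\sum_{d>k}\sqrt{\beta_d\beta_{d-1}},\label{e:a1}\\
\alpha&\ge\sum_{d\ge1}\beta_{k+d}\sum_t\sqrt{\nu_d(t)\nu_{d+1}(t)}.\label{e:a2}
\end{align}
We claim that $\alpha\ge\bar\beta_{k+1}/2$.

If $p\le1/2$, the ratio $\nu_{d+1}(t)/\nu_d(t)=(t-d)p/(df)$ has mean $1+1/(df)\le3$ under $\nu_{d+1}$. Jensen's inequality for $x\mapsto x^{-1/2}$ shows that the inner sum in \eqref{e:a2} is at least $3^{-1/2}$, which gives the claim.

If $p>1/2$, then $h<1/2$, and for $1\le d\le r$,
\[
\frac{\beta_d}{\beta_{d-1}}=\frac{(r-d+1)h}{d(1-h)}\le\frac{4rh}{d+1}.
\]
Since $\E[(K+1)^{-1}\mid K>k]\le\E[(K+1)^{-1}]\le1/(rh)$, we get $\E[\beta_K/\beta_{K-1}\mid K>k]\le4$. The right side of \eqref{e:a1} equals $\bar\beta_{k+1}\E[(\beta_K/\beta_{K-1})^{-1/2}\mid K>k]$, so Jensen's inequality again gives the claim.

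If $\bar\beta_{k+1}\ge\bar\beta_k/2$, the claim implies \eqref{e:alpha}. Otherwise $\beta_k>\bar\beta_k/2$. The ratios $\beta_d/\beta_{d-1}$ decrease, so $\beta_d/\bar\beta_d$ increases on $\{0,\dots,r\}$, and hence $\beta_{k+1}>\bar\beta_{k+1}/2$. Now \eqref{e:a1} gives $\alpha^2\ge\beta_k\beta_{k+1}\ge\bar\beta_k\bar\beta_{k+1}/4$. This proves \eqref{e:alpha}.
\end{proof}

\subsection{Distance from the Markov property of order $k$}

\begin{Theorem}\label{thm:main}
Let the observations be iid with any cdf $F$, let $1\le k\le r$, and put $\Sigma_{r,k}=\sum_{a\in\cA}\delta_a$. Then
\[
\frac1{66}\min\{1,\Sigma_{r,k}\}\le\Delta_{r,k}\le\min\{1,4\Sigma_{r,k}\},
\]
and $\Delta_{r,k}=1$ if $\Sigma_{r,k}=\infty$. The sequence $(\bX^{(r)})_{r\ge1}$ is Markov if $\cA=\emptyset$. If $\cA\ne\emptyset$, then $\Delta_{r,k}>0$ whenever $k<r$, and the sequence is not Markov of any finite order.
\end{Theorem}

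\begin{proof}
Given $\xi$, take independent variables $\widetilde W_n$, equal to $X_{n-1}^{(r)}$ for $n\in J_k$ and with law $F(\cdot\mid X_{n-1}^{(r)})$ otherwise. Let $g=(g_a)$ be integers with $1\le g_a\le U_a$, indexed by the active atoms. For each active $a$, raise the entry of $\widetilde W$ at time $S_r(a)+g_a$ to $a$. Let $\bZ^g$ be the running maximum of the resulting sequence, and let $P_g$ be its law given $\xi$. We claim that
\begin{equation}\label{e:PG}
\cL(\bX^{(r+1)}\mid\cF_r)=P_G.
\end{equation}
By Proposition \ref{prop:resample}, the conditional law of $W$ is obtained from $\widetilde W$ by raising the entry at each hidden time to its level. Almost surely, a level $a\notin\cA$ is either $-\infty$ or an atom with $F(a-)=0$, and then the entry already equals $a$. For $a\in\cA$, only the first hidden time of level $a$ affects the running maximum. If $a$ is active but there is no such time, then $G_a=U_a$, and $\widetilde W_{T_j(a)}=a$ already because $T_j(a)\in J_k$. This proves \eqref{e:PG}.

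Next we compare $P_g$ and $P_{g'}$. For active $a$ let
\[
R_a=\min\{i\ge1:\widetilde W_{S_r(a)+i}=a\}\le U_a.
\]
The blocks are disjoint, so given $\xi$ the $R_a$ are independent, and $\PP(R_a>i\mid\xi)=\theta_a^i$ for $0\le i<U_a$. Hence
\[
e(g,g'):=\PP\bigl(g_a<R_a\wedge g'_a\text{ for some active }a\mid\xi\bigr)
=1-\prod_{a\text{ active}}\bigl(1-\theta_a^{g_a}\one\{g_a<g'_a\}\bigr).
\]
The path $\bZ^g$ enters $[a,\infty)$ at time $S_r(a)+(R_a\wedge g_a)$. Consider the set of paths which, for some active $a$, enter $[a,\infty)$ later than $S_r(a)+g_a$. It has $P_g$-measure $0$ and $P_{g'}$-measure $e(g,g')$. On the other hand, the change made at $a$ does not affect $\bZ^g$ when $g_a\ge R_a$. So $\bZ^g=\bZ^{g'}$ whenever $R_a\wedge g_a=R_a\wedge g'_a$ for all active $a$. These two observations give
\begin{equation}\label{e:sandwich}
e(g,g')\le\|P_g-P_{g'}\|\le e(g,g')+e(g',g).
\end{equation}
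Since the triples $(U_a,G_a,G_a')$ are independent,
\[
\eta:=\E\,e(G,G')=\E\,e(G',G)=1-\prod_{a\in\cA}(1-\eta_a).
\]

For any kernel $\kappa$, the triangle inequality gives $\E\|P_G-P_{G'}\|\le2\,\E\|P_G-\kappa(\xi;\cdot)\|$. For the kernel $\kappa(\xi;\cdot)=\E[P_{G'}\mid\xi]$, convexity gives $\E\|P_G-\kappa(\xi;\cdot)\|\le\E\|P_G-P_{G'}\|$. With \eqref{e:PG} and \eqref{e:sandwich} we obtain
\[
\eta/2\le\Delta_{r,k}\le2\eta.
\]
By Proposition \ref{prop:one},
\[
\tfrac1{33}\min\{1,\Sigma_{r,k}\}\le1-e^{-\Sigma_{r,k}/32}\le\eta\le2\Sigma_{r,k},
\]
and the two-sided bound follows.

If $\Sigma_{r,k}=\infty$, then $\eta=1$, so $P_G$ and $P_{G'}$ are almost surely mutually singular. Fix $\kappa$, and let $\varphi_g$ be a jointly measurable density of the absolutely continuous part of $P_g$ with respect to $\kappa(\xi;\cdot)$. Then $\int\varphi_G\varphi_{G'}\,d\kappa=0$ almost surely. Conditioning on $\xi$ gives $\int(\E[\varphi_G\mid\xi])^2\,d\kappa=0$. So $P_G$ is almost surely singular to $\kappa(\xi;\cdot)$, and $\Delta_{r,k}=1$.

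Finally, the case $\cA=\emptyset$ is covered by Theorem \ref{thm:indep}, while $\delta_a>0$ for every $a\in\cA$ when $k<r$.
\end{proof}

\subsection{Length of the memory for large $r$}

\begin{Corollary}\label{cor:memory}
Suppose $\cA\ne\emptyset$, and let $h_*=\sup_{a\in\cA}h_a$.
\begin{enumerate}
\item[(a)] Suppose $\sum_{a\in\cA}h_a^m<\infty$ for some $m\ge1$. Then, for integers $1\le k_r\le r$ and $r\to\infty$,
\[
\Delta_{r,k_r}\to0\quad\text{if and only if}\quad\frac{k_r-h_*r}{\sqrt r}\to\infty.
\]
\item[(b)] Suppose $\sum_{a\in\cA}(1-h_a)h_a^m=\infty$ for every $m\ge1$. Then $\Delta_{r,k}=1$ whenever $k<r$.
\end{enumerate}
\end{Corollary}

\begin{proof}
From \eqref{e:delta},
\begin{equation}\label{e:simple}
F(a-)(1-h_a)\PP(K_a>k)\le\delta_a\le\PP(K_a>k).
\end{equation}

(a) The supremum is attained, so $0<h_*<1$. Necessity follows from \eqref{e:simple} and the central limit theorem at an atom with $h_a=h_*$. For sufficiency, the central limit theorem handles the finitely many atoms with $h_a\ge h_*/(2e)$. For the others, when $k\ge h_*r/2$,
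\begin{equation}\label{e:tail}
\PP(K_a>k)\le\binom r{k+1}h_a^{k+1}\le(2eh_a/h_*)^{k+1}.
\end{equation}
The sum of these bounds tends to $0$ as $k\to\infty$, by dominated convergence.

(b) Fix $c\in\cA$. We have $\sum_{a<c}h_a\le1/\PP(X_1\ge c)$, so the series in (b) diverges over $a\ge c$. For such $a$ and $k<r$, \eqref{e:simple} gives $\delta_a\ge F(c-)(1-h_a)h_a^r$. Hence $\Sigma_{r,k}=\infty$.
\end{proof}

Part (a) covers every $F$ with $\cA$ finite and nonempty. It also covers power laws on the positive integers, for which $h_a=O(1/a)$. Part (b) covers the geometric laws, where $h_a$ is constant, and the Poisson law with mean $\lambda>0$, where $1-h_a\sim\lambda/a$.

\section{Continuous time extremal processes of order $r$}\label{sec:cont}

Let $-\infty\le\ell<\infty$, and let $N$ be a Poisson random measure on $(0,\infty)\times(\ell,\infty)$. We call the two coordinates time and height. The mean measure $\mu$ is assumed to satisfy
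\begin{equation}\label{e:mu}
\mu\bigl(\{t\}\times(\ell,\infty)\bigr)=0,\qquad\mu\bigl((0,t]\times(x,\infty)\bigr)<\infty\qquad(t>0,\ x>\ell).
\end{equation}
The points of $N$ then have distinct times almost surely. Define $\bY^{(r)}=(Y^{(r)}(t))_{t>0}$ by
\[
Y^{(r)}(t)=\inf\bigl\{x>\ell:N\bigl((0,t]\times(x,\infty)\bigr)<r\bigr\}.
\]
This is a nondecreasing right-continuous path in $[\ell,\infty)$. The path space carries the $\sigma$-field generated by the evaluations. The setting of \cite{BMR} is $\mu=\Leb\times\Pi$ with $\Pi$ infinite. In that case the paths are real valued elements of $D(0,\infty)$, and our $\sigma$-field is the Skorokhod Borel $\sigma$-field.

We now define $\cF_r$, $\xi$ and $\Delta_{r,k}$ using the paths $\bY^{(i)}$.

\subsection{The points below $\bY^{(r)}$}
Fix $r$. Let $\cD=\{(s,x):\ell<x\le Y^{(r)}(s-)\}$, let $M$ be the restriction of $N$ to $\cD$, and let $J$ be the set of times of the other points of $N$. As before, $J$ consists of the times at which one of the first $r$ paths jumps. Counting the points above each height $y>\ell$, as for \eqref{e:rec}, gives
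\begin{equation}\label{e:recY}
Y^{(r+1)}(t)=\ell\vee\sup\{Y^{(r)}(s-):s\in J,\ s\le t\}\vee\sup\{x:(s,x)\in M,\ s\le t\}.
\end{equation}
Define $J_k$, hidden times, $S_i(a)$ and $T_i(a)$ as in Section \ref{sec:discrete}, with $Y^{(r)}(s-)$ as the level of a hidden time $s$. Proposition \ref{prop:hidden} holds for levels $a>\ell$ with the same proof, since only finitely many points of height at least $a$ occur in a bounded time interval.

The paths may have infinitely many jumps near time $0$, so we do not argue jump by jump. We use instead the Mecke equation \cite[Theorem 4.1]{LP}: for measurable $H\ge0$, with $\epsilon_z$ the unit mass at $z$,
\[
\E\int H(z,N)\,N(dz)=\E\int H(z,N+\epsilon_z)\,\mu(dz).
\]

\begin{Proposition}\label{prop:poisson}
Given $\cF_r$, the measure $M$ is Poisson with mean measure $\mu(\cdot\cap\cD)$.
\end{Proposition}

\begin{proof}
Let $\psi\ge0$ be a bounded measurable function of the first $r$ paths. Let $g\ge0$ be bounded, measurable, and zero outside a set of finite $\mu$-measure. For $0\le u\le1$ put
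\[
\Psi_u=\psi\exp\Bigl\{-u\int g\,dM+\int_{\cD}(1-e^{-ug})\,d\mu\Bigr\}.
\]
Adding a point $z=(s,x)$ to $N$ does not change $Y^{(r)}(s-)$, so it does not change whether $z\in\cD$. If $z\in\cD$, the addition leaves the first $r$ paths unchanged, and it multiplies $\Psi_u$ by $e^{-ug(z)}$. The Mecke equation therefore gives
\[
\E\Bigl[\Psi_u\int g\,dM\Bigr]=\E\Bigl[\Psi_u\int_{\cD}ge^{-ug}\,d\mu\Bigr].
\]
This says that $\E[\partial_u\Psi_u]=0$. As $|\partial_u\Psi_u|$ is at most a constant times $1+\int g\,dN$, we conclude that $\E\Psi_1=\E\psi$. Since $\psi$ is arbitrary,
\[
\E\bigl[e^{-\int g\,dM}\mid\cF_r\bigr]=\exp\Bigl\{-\int_{\cD}(1-e^{-g})\,d\mu\Bigr\},
\]
which is the required Laplace functional.
\end{proof}

\subsection{The Markov property of $\bY^{(r)}$}

\begin{Theorem}\label{thm:cont}
Under \eqref{e:mu} the following are equivalent.
\begin{enumerate}
\item[(i)] For every finite $t'>0$, the restrictions of $\bY^{(1)},\bY^{(2)},\dots$ to $(0,t']$ form a Markov chain.
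\item[(ii)] There are no $t>0$ and $a>\ell$ for which both $\mu((0,t]\times\{a\})$ and $\mu((t,\infty)\times(a,\infty))$ are positive.
\end{enumerate}
When they hold, $(\bY^{(r)})_{r\ge1}$ is a homogeneous Markov chain. With $N'$ an independent copy of $N$, it moves from the path $y$ to the path whose value at $t$ is
\[
\ell\vee\sup\{y(s-):s\le t,\ y(s)>y(s-)\}\vee\sup\{x:(s,x)\in N',\ s\le t,\ x\le y(s-)\}.
\]
\end{Theorem}

\begin{proof}
Assume (ii) and take $k=1$. A hidden time of level $a>\ell$ requires two points of height $a$, followed by a higher point. Almost surely, two points can share a height only if it is one of the countably many heights charged by $\mu$. For such an $a$ and some rational $t$, both $(0,t]\times\{a\}$ and $(t,\infty)\times(a,\infty)$ would then contain points of $N$. By (ii) this has probability zero. Hidden times of level $\ell$ contribute nothing to \eqref{e:recY}. So $J$ can be replaced there by $J_1$, and Proposition \ref{prop:poisson} shows that $\cL(\bY^{(r+1)}\mid\cF_r)$ is given by the stated kernel. Up to time $t'$ the kernel uses $y$ only on $(0,t']$, which gives (i).

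Suppose that $t,a$ violate (ii), and choose $t'>t$ with $\mu((t,t']\times(a,\infty))>0$. Let $\Omega_*$ be the event that $(0,t]\times[a,\infty)$ contains exactly two points, both of height $a$. For $i=0,1$, let $\Omega_i$ be the event that $(t,t']\times[a,\infty)$ contains exactly $i$ points, none of height $a$. All three events have positive probability.

Let $\zeta$ be the restriction of $\bY^{(2)}$ to $(0,t']$. On both $\Omega_*\cap\Omega_0$ and $\Omega_*\cap\Omega_1$ it equals $a$ on $[t,t']$, and so it is the same function of the points up to time $t$. By independence, the nonzero measures $\PP(\Omega_*\cap\Omega_i,\ \zeta\in\cdot\,)$, $i=0,1$, are proportional. The events
\[
A=\{Y^{(1)}(t)=a<Y^{(1)}(t')\},\qquad B=\{Y^{(2)}(t)=a>Y^{(3)}(t')\}
\]
contain $\Omega_*\cap\Omega_1$ and $\Omega_*\cap\Omega_0$ respectively. Hence $\PP(A\mid\zeta)\PP(B\mid\zeta)>0$ with positive probability. But $A$ and $B$ are disjoint: together they give three points of height at least $a$ by time $t'$, contradicting $Y^{(3)}(t')<a$. So (i) fails.
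\end{proof}

\subsection{An exact formula in the time-homogeneous case}
Let $\mu=\Leb\times\Pi$, where $\Pi$ is a finite or infinite measure on $(\ell,\infty)$ with $\Pi(x,\infty)<\infty$ for $x>\ell$. We now set
\[
\cA=\{a>\ell:\Pi\{a\}>0,\ \Pi(a,\infty)>0\},\qquad h_a=\frac{\Pi\{a\}}{\Pi[a,\infty)}.
\]

\begin{Theorem}\label{thm:exact}
For every such $\Pi$ and all $1\le k\le r$,
\begin{equation}\label{e:exact}
\Delta_{r,k}=1-\prod_{a\in\cA}\Bigl(1-(1-h_a)\,\PP\bigl(\Bin(r,h_a)>k\bigr)\Bigr).
\end{equation}
The sequence $(\bY^{(r)})_{r\ge1}$ is Markov if $\cA=\emptyset$. Otherwise it is not Markov of any finite order.
\end{Theorem}

\begin{proof}
For $a\in\cA$, list the points of height at least $a$ in order of time. Let $K_a$ count those of height $a$ among the first $r$. Let $E_a$ be the event that $K_a>k$ and the $(r+1)$st point is higher than $a$. Given the process of truncated points $(s,x\wedge a)$, the listed points have height $a$ independently, each with probability $h_a$. For $c<a$, the event $E_c$ is determined by the truncated process. So the $E_a$ are independent, and the right side of \eqref{e:exact} is $\PP(\bigcup_aE_a)$.

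\emph{Upper bound.} Define $\bZ$ by the right side of \eqref{e:recY} with $J_k$ in place of $J$. By Proposition \ref{prop:poisson}, $\cL(\bZ\mid\cF_r)$ is a function of $\xi$. The coupling inequality then gives $\Delta_{r,k}\le\PP(\bZ\ne\bY^{(r+1)})$.

Let $s$ be a hidden time of level $a>\ell$. Almost surely $a\in\cA$, and Proposition \ref{prop:hidden} gives $K_a>k$ and $s\ge S_{r+1}(a)$. If $E_a$ fails, the point at time $S_{r+1}(a)$ has height $a$ and belongs to $M$. The term contributed by $s$ to \eqref{e:recY} is then redundant. Hence $\bZ=\bY^{(r+1)}$ almost surely outside $\bigcup_aE_a$.

\emph{Lower bound.} Let $H_a=\{T_i(a):i<j,\ T_i(a)>S_r(a)\}$ be the set of hidden times of level $a$. For a path $y$ put $\tau_a(y)=\inf\{t:y(t)\ge a\}$. The set of paths
\[
\Gamma=\{y:\tau_a(y)\in H_a\text{ for some }a\in\cA\}
\]
is determined by the first $r$ paths. On $E_a$ we have $\tau_a(\bY^{(r+1)})=T_{r-K_a+1}(a)\in H_a$. Thus $\PP(\bY^{(r+1)}\in\Gamma)\ge\PP(\bigcup_aE_a)$.

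Let $\kappa$ be any kernel, and draw $\widehat\bY$ from $\kappa(\xi;\cdot)$ using a uniform variable independent of $N$. We show that $\PP(\widehat\bY\in\Gamma)=0$. Fix $a\in\cA$ and rationals $0<s<t$. Put $Q=(s,t]\times(a,\infty)$ and
\[
\Omega_{a,s,t}=\{S_r(a)<s,\ T_j(a)>t,\ N(Q)=1\}.
\]
Given $N(Q)=1$, the time $\sigma$ of the point in $Q$ is uniform on $(s,t]$. It is independent of the height of that point and of $N$ outside $Q$. Moving $\sigma$ within $(s,t]$ does not affect whether $\Omega_{a,s,t}$ occurs. On that event it does not affect $\xi$ either, because the retained paths equal $a$ throughout $[s,t]$. Therefore
\[
\PP\bigl(\Omega_{a,s,t},\ \tau_a(\widehat\bY)=\sigma\bigr)=0.
\]
Every element of $H_a$ is the time $\sigma$ for some rational pair such that $\Omega_{a,s,t}$ occurs. A countable union gives $\PP(\widehat\bY\in\Gamma)=0$. Testing the two conditional laws on $\Gamma$, we get
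\[
\E\bigl\|\cL(\bY^{(r+1)}\mid\cF_r)-\kappa(\xi;\cdot)\bigr\|
\ge\PP(\bY^{(r+1)}\in\Gamma)-\PP(\widehat\bY\in\Gamma)\ge\PP\Bigl(\bigcup_aE_a\Bigr).
\]
This proves \eqref{e:exact}. If $\cA\ne\emptyset$, its right side is positive for all $k<r$. If $\cA=\emptyset$, Theorem \ref{thm:cont} applies.
\end{proof}

With $\ell=0$, the theorem applies to the $r$th largest positive jump of a L\'evy process up to time $t$, where $\Pi$ is the restriction of the L\'evy measure to $(0,\infty)$.

\begin{Corollary}
Both parts of Corollary \ref{cor:memory} hold for $\mu=\Leb\times\Pi$, with $\cA$ and $h_a$ as in this subsection. Under the hypotheses of part {\rm(a)}, let $n_*$ be the number of $a\in\cA$ with $h_a=h_*$. If $(k_r-h_*r)/\sqrt{rh_*(1-h_*)}\to z\in\R$, then
\[
\Delta_{r,k_r}\to1-\bigl(h_*+(1-h_*)\Phi(z)\bigr)^{n_*},
\]
where $\Phi$ is the standard normal cdf.
\end{Corollary}

\begin{proof}
For (b), use $\PP(\Bin(r,h_a)>k)\ge h_a^r$ in \eqref{e:exact}. Necessity in (a) follows from a single factor with $h_a=h_*$. For sufficiency and for the limit, \eqref{e:tail} shows that the product over atoms with $h_a<h_*/(2e)$ tends to $1$. Apply the central limit theorem to the finitely many other factors.
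\end{proof}

\section{Closing remarks}\label{sec:final}

Formula \eqref{e:exact} is exact because a hidden time with a continuous conditional distribution cannot be guessed from the retained paths. In discrete time it can be guessed with positive probability, and we have not tried to find the best constants in Theorem \ref{thm:main}. For non-identical distributions we have no explicit necessary and sufficient condition for the Markov property of the infinite paths alone; Remark \ref{rem:horizon} shows that such a condition must allow for hidden times being revealed later. Mean measures that charge fixed times are not treated here, nor are the two questions on limit theorems in \cite[Section 5]{BMR}.

\end{document}
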